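# A short proof of the bound on the average number of mistakes in risk-averse scenario decision-making

Claude

*Autonomous unpublished manuscript*

***Abstract*— A user of scenario optimization may choose to apply a solution only when its complexity does not exceed a preset threshold. For non-degenerate convex problems with a uniquely selected solution and i.i.d. scenarios, Garatti, Carè and Campi bounded the probability that a solution is applied and then violates a new constraint. This note gives a short, self-contained proof of their theorem, with the same constants. The proof deletes $m$ constraints in all possible ways and tests each resulting solution on the deleted constraints. This yields one inequality with two free parameters, and the two cases of the theorem follow by substitution. Another substitution improves the bound for some intermediate thresholds.**

## I. Introduction and problem statement

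In the scenario approach, a decision is required to satisfy the constraints observed in the past, in the hope that it will satisfy most of those to come. Let $c(x)$ be a convex cost on a convex set $\mathcal X\subseteq\mathbb R^d$. Let $\mathcal X_\delta$ be convex sets indexed by the outcome $\delta$ of an unknown probability space $(\Delta,\mathcal D,\mathbb P)$. From $N\ge1$ independent draws $\delta_1,\dots,\delta_N$, the *scenarios*, one computes the solution $x_N^*$ of

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta_i}. \tag{1}
$$

*Definition 1 (risk):* A decision $x\in\mathcal X$ has *risk* $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. ⋆

The user cannot compute $V(x_N^*)$, but can compute the *complexity* $s_N^*$, which counts the constraints that determine the solution (Definition 2 below). In the risk-averse scheme of Garatti, Carè and Campi [1], an integer $\bar k$ is fixed beforehand and $x_N^*$ is applied only if $s_N^*\le\bar k$. A *mistake* occurs when an applied solution violates the next constraint, which has probability

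$$
P_{\bar k}:=\mathbb E\big[V(x_N^*)\,\mathbb 1(s_N^*\le\bar k)\big].
$$

When the scheme is repeated on fresh samples, $P_{\bar k}$ is the long-run frequency of mistakes.

### A. Existing results and related ideas

If the complexity is at most $\bar k$ for all samples of all sizes, then $\mathbb E[V(x_N^*)]\le\bar k/(N+1)$, [3]. It is shown in [1] that $P_{\bar k}$ can exceed this value when $\bar k$ is merely an acceptance threshold. The main result of [1], restated here as Theorem 1, supplies a valid bound. Its proof is deferred to the internal report [2]. I was unable to consult that report and know of no other proof, so the comparisons below are with the techniques used for neighboring results.

The established way to relate risk and complexity, [4], [5], introduces a measure for each value of the complexity, derives conditions that link these measures across sample sizes, and dualizes an infinite-dimensional linear program. For the upper confidence bound of [5], Paccagnan and Tirlea [6] replace duality with two relations on a triangular array of probabilities. Calafiore [7] determines the sharp bound on the probability that $s_N^*\le\bar k$ and the risk exceeds a given level. Integrating that bound does not give Theorem 1 (see Section III-A).

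The ingredients used in this note have precedents.

- Counting single deletions underlies [3] and the sampling lemma of Gärtner and Welzl [8]. Averaging over the subsamples that retain a defining set goes back to Clarkson and Shor [9].
- Bousquet et al. [10] and Hanneke and Kontorovich [11] use deleted observations as a test set for stable compression schemes.
- The binomial ratio in Theorem 1 also appears in the tail bound [7, eq. (17)]. See [12] for related compression bounds.
- The closest antecedent is [7, eq. (8)], a single-deletion identity weighted by an arbitrary function of the risk. Relations (4) and (5) below amount to an inequality version of it for $m$ deletions.
- The inequality $v\le a+\max\{v-a,0\}$ is familiar from the theory of conditional value-at-risk, [13].

### B. The contribution of this paper

This note shows that one deletion count, weighted by the excess of the risk over a level $a$, proves both cases of Theorem 1. The proof works within a single sample of size $N$. It uses no decomposition by the value of the complexity, no auxiliary measures, no recursion and no duality, and it invokes no result from the literature. Its only analytic step is to maximize $(v-a)(1-v)^m$.

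Section II states the assumptions. Section III contains the proof and two by-products, one of which is evaluated numerically in Section IV. Section V concludes.

## II. Mathematical preliminaries

The setting is that of [1]. As is customary, all quantities are taken to be measurable.

*Assumption 1 (existence and uniqueness):* Problem (1) is solvable for every finite, possibly empty, list of scenarios. Ties are resolved by minimizing fixed convex functions $t_1(x),t_2(x),\dots$ in succession, and this leaves a single solution. ⋆

*Definition 2 (support constraints and complexity):* A constraint of (1) is *of support* if deleting that constraint alone changes the solution. The number of such constraints is the *complexity* $s_N^*$. ⋆

*Assumption 2 (non-degeneracy):* For every $N$, with probability 1, solving (1) with only its support constraints returns $x_N^*$. ⋆

These assumptions are needed only to ensure that solutions are well defined and that, with probability 1,

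$$
\text{deleting any set of non-support constraints leaves the solution equal to } x_N^*. \tag{2}
$$

To see this, note that by Assumption 2 the point $x_N^*$ is the unique best point, in the lexicographic order of $(c,t_1,t_2,\dots)$, among those satisfying the support constraints. Restoring some of the other constraints can only shrink the feasible set, and $x_N^*$ stays feasible. Hence it stays the best point.

## III. Main results

### A. Integrating a tail bound is not enough

The following observation is only motivation and is not used in the proof. For $\bar k<N$ and $0<u<1$, [7, Theorem 1] gives

$$
\mathbb P^N\{V(x_N^*)>u\ \wedge\ s_N^*\le\bar k\}\le\sum_{j=0}^{\bar k}\binom Nj u^j(1-u)^{N-j}.
$$

Each summand integrates to $1/(N+1)$, so $P_{\bar k}\le(\bar k+1)/(N+1)$. This is weaker than Theorem 1 whenever $N/2\le\bar k<N$, and also, for instance, at $\bar k=0$. The proof below therefore works with the expectation directly.

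### B. The bound for $P_{\bar k}$ and its proof

Throughout, $0^0=1$.

*Theorem 1 (Garatti, Carè and Campi [1]):* Let Assumptions 1 and 2 hold, and let $\bar k\in\{0,\dots,N\}$. Then

$$
P_{\bar k}\le\begin{cases} r_{N,\bar k} & \text{if } \bar k<N/2,\\[2pt] \bar k/N & \text{if } \bar k\ge N/2,\end{cases}
$$

where

$$
r_{N,\bar k}:=\min_{\ell=\bar k,\dots,N}\ \frac{\binom N{\bar k}}{\binom \ell{\bar k}}\left(\frac{N-\ell}{N-\ell+1}\right)^{N-\ell}\frac1{N-\ell+1}. \tag{3}
$$

⋆

In [1] the minimum also runs over $\ell<\bar k$. Those terms have a zero denominator and count as $+\infty$, so the two statements agree.

*Proof:* Fix $m\in\{0,\dots,N-\bar k\}$ and $a\in[0,1]$, and put $f(v)=\max\{v-a,0\}$. For each set $D\subseteq\{1,\dots,N\}$ with $|D|=m$, let $x_{-D}$ be the solution of (1) after the constraints indexed by $D$ are deleted, and let

$$
Y_D:=f\big(V(x_{-D})\big)\,\mathbb 1\big(x_{-D}\in\mathcal X_{\delta_i}\text{ for all } i\in D\big).
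$$

Given the retained scenarios, $x_{-D}$ satisfies the $m$ deleted constraints independently, each with probability $1-V(x_{-D})$. Therefore

$$
\mathbb E[Y_D]\le\max_{v\in[0,1]} f(v)(1-v)^m=\frac{m^m}{(m+1)^{m+1}}(1-a)^{m+1}, \tag{4}
$$

the maximum being attained at $v=a+\frac{1-a}{m+1}$.

If $s_N^*\le\bar k$, at least $\binom{N-\bar k}{m}$ of the sets $D$ avoid all support constraints. For each of these, (2) gives $x_{-D}=x_N^*$, and hence $Y_D=f(V(x_N^*))$. The remaining $Y_D$ are nonnegative, so with probability 1

$$
\binom{N-\bar k}{m}\,f\big(V(x_N^*)\big)\,\mathbb 1(s_N^*\le\bar k)\le\sum_{|D|=m}Y_D. \tag{5}
$$

Take expectations in (5) and apply (4) to each of the $\binom Nm$ terms. Since $v\le a+f(v)$ and $a\ge0$, we obtain

$$
\boxed{\,P_{\bar k}\le a+\frac{\binom Nm}{\binom{N-\bar k}{m}}\,\frac{m^m}{(m+1)^{m+1}}\,(1-a)^{m+1}.} \tag{6}
$$

*Case $\bar k<N/2$.* Choose $a=0$ and $m=N-\ell$. Because $\binom Nm/\binom{N-\bar k}{m}=\binom N{\bar k}/\binom{N-m}{\bar k}$, the right-hand side of (6) is the term of index $\ell$ in (3). Minimizing over $\ell$ gives $P_{\bar k}\le r_{N,\bar k}$.

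*Case $\bar k\ge N/2$.* The claim is trivial for $\bar k=N$. Otherwise choose $m=1$ and $a=2\bar k/N-1\in[0,1]$. Then (6) reads

$$
P_{\bar k}\le\frac{2\bar k}{N}-1+\frac{N}{N-\bar k}\left(\frac{N-\bar k}{N}\right)^2=\frac{\bar k}{N}.\qquad\blacksquare
$$

*Remark 1 (why there are two cases):* For $m=1$, the right-hand side of (6) is a quadratic in $a$, minimized at $a=2\bar k/N-1$. This value is admissible exactly when $\bar k\ge N/2$. ⋆

### C. Two by-products

The bound $\bar k/N$ is the case $m=1$ of the following family.

*Corollary 1:* Let Assumptions 1 and 2 hold. For every integer $m$ with $1\le m\le N-\bar k$ and $\bar k\ge N/(m+1)$,

$$
P_{\bar k}\le 1-\left[\prod_{i=0}^{m-1}\left(1-\frac{\bar k}{N-i}\right)\right]^{1/m}. \tag{7}
$$

⋆

*Proof:* Let $q$ be the geometric mean appearing in (7). Then $q^m=\binom{N-\bar k}{m}/\binom Nm$ and $0<q\le1-\bar k/N\le m/(m+1)$. Thus $a=1-\frac{m+1}{m}q$ lies in $[0,1]$. With this choice, the right-hand side of (6) equals $a+q/m=1-q$. ∎

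Convexity and non-degeneracy can be dropped if complexity is measured by a smallest sublist that reproduces the solution, as in [14].

*Corollary 2:* Let Assumption 1 hold, except that no set or function is required to be convex. Redefine $s_N^*$ as the least number of constraints of (1) that, taken alone, return $x_N^*$. Then Theorem 1 and Corollary 1 hold without Assumption 2. ⋆

*Proof:* For a given sample, take $s_N^*$ constraints that return $x_N^*$. The argument for (2) shows that deleting any set of the other constraints leaves the solution unchanged. This gives (5), which is the only step where Assumption 2 was used. No step used convexity. ∎

## IV. Numerical example

In [1, Section V] it is observed that, for $N=100$, the bound of Theorem 1 rises above its general trend near $\bar k=0.4N$, and the authors suggest looking for an improvement. Corollary 1 with $m=2$ provides one. The table lists values for $N=100$, rounded to four decimals.

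| $\bar k$ | Theorem 1 | Integrated tail bound, $\frac{\bar k+1}{N+1}$ | Corollary 1, $m=2$ |
|---|---|---|---|
| 35 | 0.3526 | 0.3564 | 0.3518 |
| 40 | 0.4143 | 0.4059 | 0.4020 |
| 45 | 0.4545 | 0.4554 | 0.4523 |

At $\bar k=40$, the excess over $\bar k/N$ falls from about $0.014$ to about $0.002$. Most of the rise at this threshold is thus the cost of fixing $a=0$ in (6).

## V. Conclusions and final remarks

Both cases of the theorem of [1] are instances of inequality (6), which rests on two facts. A solution of low complexity survives many deletions, and a solution of high risk seldom satisfies constraints that were not used to compute it.

No claim is made that (6), optimized over $m$ and $a$, equals the worst-case value of $P_{\bar k}$. The argument uses optimality only through the stability property (2). For tail probabilities, [7] shows that the ordering of decisions by cost permits sharper bounds than stability alone, and the same may be true of the average number of mistakes.

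## References

[1] S. Garatti, A. Carè, and M. C. Campi, "Average number of mistakes in sequential risk-averse scenario decision-making," in *Proc. 63rd IEEE Conference on Decision and Control*, Milan, Italy, 2024.

[2] S. Garatti, A. Carè, and M. C. Campi, internal report containing the proof of Theorem 1 of [1], 2024, https://algocare.it/IntRep/CDC2024AverageProofTh1.pdf.

[3] G. C. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, no. 1, pp. 25–46, 2005.

[4] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Mathematical Programming*, vol. 167, no. 1, pp. 155–189, 2018.

[5] M. C. Campi and S. Garatti, "Compression, generalization and learning," *Journal of Machine Learning Research*, vol. 24, 2023, arXiv:2301.12767.

[6] D. Paccagnan and M. Tirlea, "Preferent compression bounds are tight," arXiv:2609.36030, 2026.

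[7] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[8] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, pp. 569–590, 2001.

[9] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, vol. 4, pp. 387–421, 1989.

[10] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. Conference on Learning Theory*, 2020.

[11] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: new applications and an optimal SVM margin bound," in *Proc. Algorithmic Learning Theory*, 2021, arXiv:2011.04586.

[12] G. O. Berger, "Improved compression bounds for scenario decision making," arXiv:2501.08884, 2025.

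[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[14] S. Garatti and M. C. Campi, "Non-convex scenario optimization," *Mathematical Programming*, 2024, doi:10.1007/s10107-024-02074-3.
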